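# A Tight Lower Bound on Earning the Value of a Model Learned From Abstracted Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees only abstract states can estimate the abstract Markov decision process (MDP) defined by its own data to any accuracy, however poor the abstraction is. The accompanying performance guarantee of Starre et al. (2023) nevertheless loses a multiple of an abstraction error $g$. We ask whether this loss can be removed if the agent only has to earn the optimal value of the model it has learned. It can, but the dependence on the number of ground states then returns in full. With $S$ ground states per stage, $A$ actions and horizon $H$, it suffices to use $\min\{S,A^H\}$ episodes times a polynomial in the remaining parameters. Conversely, for every $\theta>0$, every learner that uses $\min\{S,A^H\}^{1-\theta}$ episodes falls $\Omega(g)$ short on some instance with $O(\log S)$ abstract states per stage. This lower bound holds for arbitrarily small $g$. It covers history-dependent policies, mixtures of policies, and learners with a simulator.

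## 1 Introduction

State abstraction is used in Model-based Reinforcement Learning (MBRL) to make the cost of learning depend on the number of abstract states instead of the number of ground states. Starre et al. (2023) establish this for *RL from Abstracted Observations* (RLAO), where the agent sees $\phi(s)$ in place of the state $s$. They prove two results. First, the empirical model concentrates around an abstract MDP in which ground states are weighted by how often the agent has visited them. Second, with an approximate model similarity abstraction, R-MAX comes within $3g+\epsilon$ of the ground optimum per block of $H$ steps, where $g$ measures the error of the abstraction. Neither sample size depends on the number of ground states.

The first result contains no abstraction error, while the second does. Against the ground optimum some loss is unavoidable, because an abstract policy may be unable to express the optimal behavior. That explanation does not apply if we compare the agent with the optimal value of its own abstract MDP. This value can be estimated accurately, and we will see that some abstract policy always comes arbitrarily close to it. It is therefore a natural target for a performance guarantee that holds for every abstraction.

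We determine how the cost of such a guarantee grows with the ground MDP. Write $S_*=\min\{S,A^H\}$. Up to factors polynomial in the number of abstract states, $A$, $H$ and $1/\epsilon$, the picture is as follows.

| Shortfall from the optimal value of the agent's own model | Episodes |
|---|---|
| $2g+\epsilon$ | independent of $S$, by the argument of Starre et al. (2023) |
| below $cg$, for a constant $c=c(\theta,A)>0$ | more than $S_*^{1-\theta}$ (Theorem 2) |
| $\epsilon$, for any abstraction | at most $S_*$ (Theorem 3) |

Thus, without dependence on the ground MDP, the abstraction term can be improved by a constant factor at most. Beyond that point, the exponent of $S$ approaches that of tabular learning without abstraction.

The obstacle is not the dependence between samples, since the lower bound survives access to a simulator. It is that the policy determines the weights of the model, so the agent has to solve a fixed-point problem. In related problems, averaging over policies removes this difficulty. Our main technical step shows that it does not do so here.

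## 2 Background

### 2.1 RL From Abstracted Observations

We consider an episodic MDP $M$ with $H$ stages, a fixed initial state $s_1$ and $A\ge2$ actions. The stages have disjoint state sets, each of size at most $S$. Rewards $R(s,a)$ lie in $[0,1]$, and $T(\cdot|s,a)$ leads to the next stage. An abstraction $\phi$ maps each stage into its own known set of at most $\bar S$ abstract states. We write $s\in x$ for $\phi(s)=x$, and $T(x'|s,a)=\sum_{s'\in x'}T(s'|s,a)$.

A *policy* may use private randomness and all abstract states, actions and rewards of the current episode. In particular, a mixture of policies is a policy. A *Markov policy* draws its action from a distribution $\pi(\cdot|x)$. We write $V^\pi$ for the expected return in $M$, and $V^*(M')$ for the optimal value of an MDP $M'$ at its initial state.

**Definition 1.** The map $\phi$ is an *approximate model similarity abstraction* with errors $\eta_R,\eta_T$ if $\phi(s)=\phi(\tilde s)$ implies, for all $a$ and $x'$,
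$$|R(s,a)-R(\tilde s,a)|\le\eta_R,\qquad |T(x'|s,a)-T(x'|\tilde s,a)|\le\eta_T .$$

The error term of Starre et al. (2023) for horizon $H$ is
$$g=H\eta_R+\tfrac{H(H-1)}2\,\eta_T\bar S .$$

### 2.2 Abstract MDPs and Their Guarantees

**Definition 2 (Abstract MDP).** A *weighting* is a function $\omega\ge0$ with $\sum_{s\in x}\omega(s,a)=1$ for all $(x,a)$. It defines the MDP $\bar M_\omega$ with
$$\bar R_\omega(x,a)=\sum_{s\in x}\omega(s,a)R(s,a),\qquad \bar T_\omega(x'|x,a)=\sum_{s\in x}\omega(s,a)T(x'|s,a).$$

**Theorem 1 (Starre et al., 2023, Theorem 2).** *Fix $(x,a)$ and a number $m$. Let $\bar T_Y(\cdot|x,a)$ be the empirical distribution of the first $m$ abstract successors of $(x,a)$. Let $\omega_X(\cdot,a)$ be the empirical distribution of the ground states from which they were drawn. With probability at least $1-2^{\bar S}e^{-m\epsilon^2/8}$,*
$$\|\bar T_Y(\cdot|x,a)-\bar T_{\omega_X}(\cdot|x,a)\|_1\le\epsilon .$$

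## 3 Earning the Value of the Learned Model

Section 3.1 defines the benchmark. Section 3.2 gives an MDP in which meeting it amounts to finding a fixed point, and Section 3.3 explains why averaging does not help. Section 3.4 states the main result.

### 3.1 The Benchmark

Let $d^\pi(s,a)$ be the probability that $\pi$ visits $(s,a)$. Let $d_N(s,a)$ be the fraction of the first $N$ episodes in which the learner visited $(s,a)$. For either kind of $d$, put $d(x,a)=\sum_{s\in x}d(s,a)$.

We call $\omega$ *consistent* with $d$ if $\omega(s,a)\,d(\phi(s),a)=d(s,a)$ for all $(s,a)$. For $d=d_N$ this is the weighting $\omega_X$ of all the data, completed arbitrarily on unvisited pairs.

**Definition 3 (Gap).** We write $\mathrm{Gap}^-(d)$ and $\mathrm{Gap}^+(d)$ for the minimum and the maximum, over weightings $\omega$ consistent with $d$, of
$$V^*(\bar M_\omega)-\sum_{s,a}d(s,a)R(s,a).$$

We bound $\mathrm{Gap}^-$ from below and $\mathrm{Gap}^+$ from above, so neither result depends on how unvisited pairs are treated. For $d=d_N$, the gap is the average regret against the learner's own abstract MDP. For $d=d^\pi$ and an exact abstraction, it is the usual suboptimality $V^*(M)-V^\pi$.

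**Observation 1.** *If $\pi$ is Markov and $\omega$ is consistent with $d^\pi$, then $\pi$ has value $V^\pi$ in $\bar M_\omega$.*

Indeed, $\sum_{x,a}d^\pi(x,a)\bar T_\omega(x'|x,a)=\sum_{s,a}d^\pi(s,a)T(x'|s,a)$. By induction on the stage, $\pi$ has the same abstract visit probabilities in both MDPs, and hence the same expected reward. So the model evaluates $\pi$ correctly, and the gap is the improvement that it claims is still available.

The R-MAX analysis of Starre et al. (2023) gives $\mathrm{Gap}^+\le2g+\epsilon$ with no dependence on $S$. Appendix A.3 recalls the argument.

### 3.2 An MDP Whose Model Asks for a Fixed Point

Let $K=A^m$ for an integer $m\ge1$, and let $B=\{(2j-1)/(2K):1\le j\le K\}$. We identify each string of $m$ actions with a point of $B$. Fix a dimension $n$ and a map $F:[0,1]^n\to[0,1]^n$, and put
$$L=nm,\qquad \kappa=\frac1{8K^3},\qquad W=\lfloor\bar S/3\rfloor,\qquad\lambda=W\eta_T .$$
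Assume $L+2\le H$, $nK\le W$, $\eta_R\le1$ and $\eta_T\bar SH\le1$. The MDP $M_F$ has three parts.

**The line.** In stages $1,\dots,L$ the agent spells a point $z\in B^n$, using a group of $m$ actions for each coordinate. The ground state records all actions so far. The abstract state shows only the stage and the actions of the unfinished group. There are no rewards.

**The lanes.** There is a lane for each $(i,b)\in[n]\times B$. A lane state carries a bit that $\phi$ hides. There are two ways to enter a lane.

- On completing coordinate $i$, the agent leaves the line with probability $\kappa/n$ and enters lane $(i,z_i)$ with bit $0$.
- If it completes all $n$ coordinates without leaving, it enters a uniformly random lane $(i,b)$. The bit is then $1$ with probability $1-(b-F_i(z))^2$.

Before stage $L+1$, a lane pays nothing and carries the agent to the next stage.

**The payout.** From stage $L+1$ on, a lane pays $\eta_R$ if the bit is $1$, and $0$ otherwise. With probability $1-\lambda$ the agent keeps its lane and its bit. Otherwise it moves to a uniformly random one of $W$ *high* states if the bit is $1$, or of $W$ *low* states if the bit is $0$. These states are visible and persist until the episode ends. High states pay $1$ per stage, and low states pay $0$.

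Actions have no effect off the line. Within an abstract state, only the bit affects rewards or abstract transitions, so Definition 1 holds with errors $\eta_R,\eta_T$. Each stage has at most $3W\le\bar S$ abstract states. With $H'=H-L$, a lane state at stage $L+1$ has value $0$ if its bit is $0$, and otherwise has value
$$G=\sum_{j=0}^{H'-1}(1-\lambda)^j\big[\eta_R+\lambda(H'-1-j)\big]. \tag{1}$$

On $\mathbb R^n$ we use the normalized inner product $\langle y,z\rangle=\frac1n\sum_iy_iz_i$ and its norm. The *residual* of a finitely supported distribution $\mu$ on $[0,1]^n$ is
$$\mathrm{Res}(\mu)=\mathbb E_{z\sim\mu}\big\|z-\mathbb E_\mu F\big\|^2 .$$
Let $\mu^\pi$ be the law of the point that $\pi$ spells when it does not leave the line early. This law does not depend on $F$.

**Lemma 1.** *In $M_F$, every policy satisfies*
$$\mathrm{Gap}^-(d^\pi)\ge\frac{G}{16K^3}\Big(\mathrm{Res}(\mu^\pi)-\frac1{2K^2}\Big).$$

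The proof is in Appendix B.

### 3.3 Why Averaging Over Policies Fails

A standard way around a hard fixed-point problem is to run a no-regret algorithm and output the mixture of its iterates. Applied to the losses $\|\cdot-F(z_t)\|^2$, this quickly gives a distribution $\mu$ with
$$\mathbb E_\mu\|z-F(z)\|^2\le\min_y\mathbb E_\mu\|y-F(z)\|^2+\epsilon. \tag{2}$$
In (2), each point is scored against its own outcome. The abstract MDP does not retain this pairing. It pools the outcomes of all episodes in the lanes, and scores each choice against the pool. Writing $\bar z=\mathbb E_\mu z$, we have
$$\mathrm{Res}(\mu)=\mathbb E_\mu\|z-\bar z\|^2+\big\|\mathbb E_\mu[F(z)-z]\big\|^2, \tag{3}$$
so a mixture is charged for its variance. For example, let $F$ be the identity and let $\mu$ be uniform on two opposite corners of the cube. Then (2) holds with $\epsilon=0$, but the residual is $1/4$.

A distribution with small residual must therefore be concentrated, and its mean displacement must be small. Finding one is nearly as hard as exhaustive search.

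**Lemma 2.** *For every integer $k\ge2$ there is a constant $C_k$ with the following property. Let $\ell\ge1$, $n=(k+5)\ell$ and $0<\varepsilon\le1/C_k$. There is a random map $F:[0,1]^n\to[0,1]^n$ such that every randomized algorithm making at most $(C_k\varepsilon)^{-(k-1)\ell}$ evaluations of $F$ outputs a distribution with $\mathrm{Res}(\mu)\le\varepsilon^2$ with probability at most $0.06$.*

The proof, in Appendix C, hides the end of a long curve, following Hirsch et al. (1989). To obtain the exponent, it makes the curve a braid that realizes a random permutation and uses almost all coordinates to tell the strands apart.

### 3.4 The Lower Bound

**Theorem 2.** *For every $A\ge2$ and $\theta\in(0,1)$ there are constants $c,C>0$ with the following property. Suppose that*
$$S_*\ge C,\qquad C\log S_*\le\bar S\le S/2,\qquad\eta_R\le1,\qquad\eta_T\bar SH\le1,\qquad g>0 .$$
*Fix any learner and any $N\le S_*^{1-\theta}$.*

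*(a) There are an MDP and an approximate model similarity abstraction with these parameters for which, with probability at least $0.9$, the policy $\pi$ output after $N$ episodes has $\mathrm{Gap}^-(d^\pi)\ge cg$.*

*(b) If also $N\ge CH^2(\log H+g^{-2})$, there is such an instance for which $\mathrm{Gap}^-(d_N)\ge cg$ with probability at least $0.9$.*

*Both parts hold even if the learner sees the ground states. Part (a) also holds if episodes may be replaced by calls to a simulator of the ground MDP.*

The proof is in Appendix D. The condition on $\eta_T$ only excludes cases in which $g$ is already of order $H$.

Theorem 2 also limits how far Theorem 1 can be strengthened. That theorem describes the data collected so far. One would like the model to remain accurate for the data produced by its own optimal policy. Any two weightings give rewards within $\eta_R$ and transition rows within $\eta_T\bar S$ in $L_1$. This trivial bound is the best available, up to a constant.

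**Corollary 1.** *Under the conditions of Theorem 2(a), suppose the learner outputs an abstract MDP $\hat M$ and a Markov policy $\pi$ that is optimal for it. On some instance, with probability at least $0.9$, there is no $\omega$ consistent with $d^\pi$ such that, for all $(x,a)$,*
$$|\hat R(x,a)-\bar R_\omega(x,a)|\le\tfrac c4\eta_R,\qquad\|\hat T(\cdot|x,a)-\bar T_\omega(\cdot|x,a)\|_1\le\tfrac c4\eta_T\bar S .$$

If there were such an $\omega$, backward induction would show that the values of any Markov policy in $\hat M$ and $\bar M_\omega$ differ by at most $cg/4$. Observation 1 would then give $\mathrm{Gap}^-(d^\pi)\le cg/2$.

## 4 A Matching Upper Bound: Multiplicative Weights From Abstracted Observations

We now show that the exponent in Theorem 2 is optimal. The algorithm never sees a ground state. It keeps a distribution over possible ground MDPs and tries a policy whose gap is small under that distribution. Either the predicted statistics are confirmed, or the distribution moves closer to the truth.

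A *profile* $f$ consists of nonnegative numbers $f(x,a,x')$ and $f^R(x,a)$ such that
$$f^R(x,a)\le f(x,a):=\sum_{x'}f(x,a,x').$$
A terminal symbol $\bot$ serves as $x'$ at the last stage. The profile $f[d]$ of $d$ is given by
$$f(x,a,x')=\sum_{s\in x}d(s,a)T(x'|s,a),\qquad f^R(x,a)=\sum_{s\in x}d(s,a)R(s,a).$$
Each coordinate of $f[d^\pi]$ is the mean of an observable variable in $[0,1]$.

The gap is discontinuous at unvisited pairs, so we use a smooth optimistic version. For $\beta>0$, set $U_f(\bot)=0$, and for $x$ at stage $h$ set
$$Q_f(x,a)=\frac{f^R(x,a)+\sum_{x'}f(x,a,x')U_f(x')+\beta(H-h+1)}{f(x,a)+\beta},\qquad U_f(x)=\max_aQ_f(x,a). \tag{4}$$
With $x_1=\phi(s_1)$, define $\Psi(f)=U_f(x_1)-\sum_{x,a}f^R(x,a)$.

Let $\mathcal D$ be the set of deterministic MDPs with $S_*$ states per stage and rewards in $\{0,1\}$, each equipped with a map into the abstract states that sends its initial state to $x_1$. Write $f_D^\pi$ for the profile of $\pi$ in $D\in\mathcal D$. For a distribution $p$ on $\mathcal D$, let $f_p^\pi=\sum_Dp(D)f_D^\pi$.

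> **Algorithm 1.** Procedure: Multiplicative Weights from Abstracted Observations
>
> **Input:** $\epsilon$, and $\beta,\xi,N_0$ as set in Appendix E. Start with $p$ uniform on $\mathcal D$.
>
> 1. Choose a Markov policy $\pi$ with $\Psi(f_p^\pi)\le\epsilon/2$.
> 2. Run $\pi$ for $N_0$ episodes, and let $\hat f$ be the empirical estimate of its profile.
> 3. If $\|\hat f-f_p^\pi\|_\infty\le2\xi$, output $\pi$ and use it in all later episodes.
> 4. Otherwise choose a coordinate $j$ and a sign $\varsigma$ with $\varsigma(\hat f_j-f^\pi_{p,j})>2\xi$. Multiply each $p(D)$ by $\exp(\varsigma\xi f^\pi_{D,j})$, normalize, and return to step 1.

**Theorem 3.** *For $\epsilon,\delta\in(0,1)$ there is a number*
$$N_*=S_*\cdot\mathrm{poly}\big(\bar S,A,H,1/\epsilon,\log(1/\delta)\big)$$
*such that the following holds for every MDP, every abstraction and every $N\ge N_*$. With probability at least $1-\delta$, Algorithm 1 outputs a policy $\pi$ within $N_*$ episodes, and*
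$$\mathrm{Gap}^+(d^\pi)\le\epsilon,\qquad\mathrm{Gap}^+(d_N)\le\epsilon .$$

The proof is in Appendix E. No bound on $\eta_R$ or $\eta_T$ is needed.

## 5 Related Work

**RL With Abstraction.** Our setting, the weighting $\omega_X$ and the term $g$ come from Starre et al. (2023). Losses against the ground optimum are known to be unavoidable for reasons of representation (Ortner et al., 2014; Kandemir and Çelikok, 2026, Proposition 2). Those losses do not disappear with more data, whereas ours does. Competing with the best reactive policy can require exponentially many episodes because of hidden combination locks (Krishnamurthy et al., 2016). Such locks need few ground states, so by Theorem 3 they cannot give our lower bound. Jia et al. (2024) prove exponential lower bounds through aggregated models, for policy evaluation from a fixed offline distribution.

**On-Policy Fixed Points.** The existence of policies that are greedy, or nearly so, for an approximation weighted by their own visits goes back to de Farias and Van Roy (2000). Van Roy (2006) bounds their loss under state aggregation. Lemma 8(iii) below is an existence argument of the same kind. Our contribution is the number of episodes needed to find such a policy.

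**Regret Against the Empirical Model.** Mannor and Shimkin (2003) study the optimal value of the empirical model as a benchmark in stochastic games. They show that it is in general unattainable against an arbitrary opponent. Our environment is a fixed MDP with resets. The benchmark is then attainable, and Theorem 2(b) bounds the time this takes.

**Performative Stability.** The closest results concern models that are optimal for the data they induce. Anagnostides et al. (2026) prove PPAD-hardness and a $2^{\Omega(n)}$ query bound for finding a single stable point in dimension $n$. Farina and Perdomo (2026) show that mixtures escape this hardness: the iterates of any no-regret algorithm form an approximately stable mixture, as in (2). Theorem 2 shows that mixtures offer no such escape for abstract MDPs, and Theorems 2 and 3 together identify the exponent.

**Query Complexity of Fixed Points.** The nested tubes in Appendix C are due to Hirsch et al. (1989). Rubinstein (2016) adapted them to the normalized Euclidean norm using error-correcting codes. Göös and Rubinstein (2018) obtain a near-linear end-of-line bound by routing through butterfly graphs with parallel edges, and our letter-by-letter routing with ranks follows that idea. They point out that the Euclidean embedding enlarges the search space polynomially. Here, such a loss would give a small power of $S$. Lemma 2 brings the exponent arbitrarily close to one. Chen and Teng (2007) give a nearly tight randomized bound for discrete fixed points on grids, which is a different notion of approximation. The quadratic payoffs in the lanes come from imitation games (McLennan and Tourky, 2005; Babichenko, 2016).

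**Multiplicative Weights.** The update in Algorithm 1 and its entropy analysis are those used for answering statistical queries by Hardt and Rothblum (2010). Writing an MDP as a mixture of deterministic ones is also standard (e.g., Ng and Jordan, 2000).

## 6 Discussion and Future Work

Theorem 2(b) applies to every procedure that alternates between collecting data, refitting an abstract model to all of it, and replanning. In the worst case, such a procedure cannot wait for the model to stop promising an improvement, unless its tolerance is of order $g$ or it runs for nearly $S_*$ episodes. Better concentration inequalities or exploration rules cannot change this.

Several questions remain. Our constant $c$ is small and depends on $\theta$, and we do not determine the multiple of $g$ at which dependence on $S$ begins. Algorithm 1 is not computationally efficient, and we have not optimized its polynomial factors. Finally, we work with episodes, whereas Starre et al. (2023) use a single trajectory. Our hard instance becomes a single trajectory by returning to $s_1$ after stage $H$, but our upper bound relies on these resets.

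## 7 Conclusion

We studied whether an agent in RLAO can earn the optimal value of the abstract MDP defined by its own data. It can do so for every abstraction, with a number of episodes linear in $\min\{S,A^H\}$, and no smaller exponent is possible. For this benchmark, the abstraction term of Starre et al. (2023) is optimal up to a constant factor among guarantees that are polynomial in the size of the abstract problem.

## A Well Known Results

### A.1 Concentration Inequalities

If $Y\in[0,1]$, then $\log\mathbb Ee^{tY}\le t\,\mathbb EY+t^2/8$ for all real $t$ (Hoeffding's lemma). The average of $N$ independent such variables deviates from its mean by more than $y$ with probability at most $2e^{-2Ny^2}$ (Hoeffding's inequality). The average of $N$ martingale differences bounded in absolute value by $b$ exceeds $y$ with probability at most $e^{-Ny^2/(2b^2)}$ (Azuma's inequality).

### A.2 Kakutani's Theorem

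A correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.

### A.3 R-MAX in the Episodic Setting

This is the argument of Starre et al. (2023), applied to episodes. Theorems 2 and 3 do not use it.

Call a pair known after $m$ samples. Choose $m$ from Theorem 1 so that, with high probability, all known rows have $L_1$ error at most $\epsilon/H^2$. Let $\pi_t$ be optimal in the model $\hat M_t$ of episode $t$, in which an unknown pair pays $1$ for every remaining stage. Let $P_t$ be the probability that $\pi_t$ meets an unknown pair.

Two weighted averages over one abstract state differ by at most $\eta_R$ in reward and $\eta_T\bar S$ in $L_1$. Backward induction therefore gives, for every $\omega$,
$$V^*(\bar M_\omega)\le V^*(\hat M_t)+g+\epsilon,\qquad V^{\pi_t}\ge V^*(\hat M_t)-g-\epsilon-HP_t .$$
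At most $H\bar SAm$ episodes meet an unknown pair. By Azuma's inequality, after polynomially many episodes the average of $P_t$ is at most $\epsilon/H$ with high probability. The uniform mixture of the $\pi_t$ then has $\mathrm{Gap}^+\le2g+3\epsilon$.

## B Proof of Lemma 1

Write $\mu=\mu^\pi$, let $\mu_i$ be its $i$-th marginal, and let $y=\mathbb E_\mu F$. Under every policy, the agent leaves the line at coordinate $i$ with probability
$$q_i=\tfrac\kappa n\big(1-\tfrac\kappa n\big)^{i-1}\in\big[\tfrac\kappa{2n},\tfrac\kappa n\big],$$
and enters a random lane with probability $q=(1-\kappa/n)^n\ge\frac12$. Given the policy's private randomness, its actions on the line are determined, and the coins for leaving are independent of that randomness. Hence the agent is in lane $(i,b)$ at stage $L+1$ with probability
$$p_{ib}=\frac q{nK}+q_i\mu_i(b).$$
It is there with bit $1$ with probability $q\alpha_{ib}/(nK)$, where
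$$\alpha_{ib}=1-\mathbb E_\mu(b-F_i(z))^2=1-\mathrm{Var}_\mu(F_i)-(b-y_i)^2 .$$

Let $\bar\alpha_{ib}=q\alpha_{ib}/(nKp_{ib})$ be the conditional probability of bit $1$ in this lane. Since $q_inK/q\le2\kappa K$,
$$\alpha_{ib}-\frac1{4K^2}\le\bar\alpha_{ib}\le\alpha_{ib}. \tag{5}$$
Both bits leave the lane at the same rate $\lambda$, so this conditional probability is the same at all later stages. Also,
$$V^\pi=G\sum_{i,b}p_{ib}\bar\alpha_{ib}.$$

Call $\omega$ *$\chi$-faithful* to $\pi$ if, in every abstract state of every lane $(i,b)$ from stage $L+1$ on, some action gives bit $1$ weight at least $\bar\alpha_{ib}-\chi$. A weighting consistent with $d^\pi$ is $0$-faithful, because $\bar\alpha_{ib}$ is an average of these weights over the actions taken.

Let $\omega$ be $\chi$-faithful. By (1), choosing these actions makes lane $(i,b)$ worth at least $G(\bar\alpha_{ib}-\chi)$ in $\bar M_\omega$. The abstract transitions on the line do not depend on $\omega$, and each coordinate can be chosen separately. Since $q+\sum_iq_i=1$,
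$$V^*(\bar M_\omega)\ge G\Big[\sum_{i,b}\frac q{nK}\bar\alpha_{ib}+\sum_iq_i\max_b\bar\alpha_{ib}-\chi\Big].$$
Subtracting $V^\pi$ gives
$$V^*(\bar M_\omega)-V^\pi\ge G\sum_iq_i\Big[\max_b\bar\alpha_{ib}-\sum_b\mu_i(b)\bar\alpha_{ib}\Big]-G\chi .$$

Each bracket is nonnegative, so we may replace $q_i$ by $\kappa/(2n)$. By (5), the $i$-th bracket is at least
$$\mathbb E_\mu(z_i-y_i)^2-\min_{b\in B}(b-y_i)^2-\frac1{4K^2}\ \ge\ \mathbb E_\mu(z_i-y_i)^2-\frac1{2K^2}.$$
Therefore
$$V^*(\bar M_\omega)-V^\pi\ge\frac G{16K^3}\Big(\mathrm{Res}(\mu^\pi)-\frac1{2K^2}\Big)-G\chi. \tag{6}$$
Taking $\chi=0$ proves the lemma. The argument also covers policies that see the ground state. ∎

## C Proof of Lemma 2

We first hide a word in a random permutation. We then turn the permutation into a curve that ends at this word, and the curve into a map $F$. All constants in this appendix depend only on $k$.

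### C.1 A Hidden Word

Let $\mathcal U=[J]^k$, let $\mathbf 1=(1,\dots,1)$, and let $\sigma$ be a uniformly random permutation of $\mathcal U$. The hidden word is $u^*=\sigma^{-1}(\mathbf 1)$.

The $j$-th *pattern* of a word is obtained by replacing its $j$-th letter by $*$. We say that a pair $(u,v)$ with $v\ne\mathbf 1$ *passes through* the $k$ patterns
$$(v_1,\dots,v_{j-1},*,u_{j+1},\dots,u_k),\qquad j=1,\dots,k .$$
At most $J^j\cdot J^{k-j+1}=J|\mathcal U|$ pairs pass through a given pattern. The *list* of a pattern is the set of pairs $(u,\sigma(u))$ that pass through it. The pair $(u^*,\mathbf 1)$ is in no list. We call $\sigma$ *good* if every list has at most $8J$ entries.

**Lemma 3.** *Let $J$ be sufficiently large. Then $\sigma$ is good with probability at least $0.99$. Moreover, for any algorithm that adaptively requests at most $J^{k-1}/200$ lists, the probability that $\sigma$ is good and the algorithm outputs $u^*$ is at most $0.05$.*

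*Proof.* A pattern with $*$ in position $j$ allows $J^j$ values of $u$ and at most a fraction $J^{1-j}$ of the values of $v$. Its list has $8J$ or more entries with probability at most
$$\binom{J^j}{8J}J^{(1-j)8J}\le(e/8)^{8J}.$$
A union bound over the $kJ^{k-1}$ patterns proves the first claim.

For the second claim, let $Q\le J^{k-1}/200$ bound the number of requests. Call $u$ *heavy* once more than $|\mathcal U|/4$ pairs $(u,v)$ pass through requested patterns. At most $4QJ$ words become heavy.

We give the algorithm extra information. Before answering a request, we reveal $\sigma(u)$ for each word $u$ that this request makes heavy, one word at a time. At the end, we reveal the image of the output. We stop if a list has more than $8J$ entries or if a revealed image is $\mathbf 1$. Until then, at most $12QJ\le|\mathcal U|/4$ pairs of $\sigma$ are known.

Consider a moment at which an unknown image $\sigma(u)$ is about to be revealed. Let $E$ be the set of pairs passing through patterns already answered. Given the transcript, $\sigma$ is uniform among the permutations that contain the known pairs and no other pair of $E$. Call these permutations admissible. The set $E$ contains at most $|\mathcal U|/4$ pairs $(u,v)$, and no pair of the form $(u',\mathbf 1)$.

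Take an admissible permutation with $\sigma(u)=\mathbf 1$. At least $|\mathcal U|/2-1$ words $u'\ne u$ have an unknown image and satisfy $(u,\sigma(u'))\notin E$. Exchanging the images of $u$ and $u'$ gives another admissible permutation. The result determines $u'$, as the preimage of $\mathbf 1$, and hence determines the original permutation. So the conditional probability that $\sigma(u)=\mathbf 1$ is at most $2/|\mathcal U|$.

There are at most $4QJ+1$ such moments. The probability in the statement is thus at most $2(4QJ+1)/|\mathcal U|\le0.04+2/|\mathcal U|\le0.05$. ∎

### C.2 From the Permutation to a Curve

Split the $n$ coordinates into $k+5$ blocks of length $\ell$: two *clock* blocks, one *height* block, $k$ *letter* blocks, and two *label* blocks numbered $0$ and $1$. On the curve, each clock or height block holds one number repeated $\ell$ times.

Let $r>0$ be a small number, fixed below. Choose a maximal set of *codewords* in $[\frac14,\frac34]^\ell$ at mutual Euclidean distance at least $r\sqrt n$. Two points of $\mathbb R^n$ with different codewords in some block are at distance at least $r$ in our norm. Balls of radius $r\sqrt n$ around the codewords cover a cube of volume $2^{-\ell}$, and each has volume at most $(r\sqrt{2\pi e(k+5)})^\ell$. So there are at least $(9r\sqrt{k+5})^{-\ell}$ codewords. For small $r$ we can thus pick codewords $c_0,\dots,c_{8J}$ with
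$$J\ge\tfrac1{16}\big(9r\sqrt{k+5}\big)^{-\ell}. \tag{7}$$
We call $c_0$ *blank*.

Fix a good $\sigma$. For $u\ne u^*$, let $v=\sigma(u)$. Let $\mathrm{rk}_j(u)\in[8J]$ be the lexicographic rank of $(u,v)$ in the list of the $j$-th pattern it passes through.

**Strands.** Each $u\ne u^*$ has a strand, parametrized by time $t\in[0,1]$. Its clock is
$$\big(\tfrac12+\tfrac14\cos2\pi t,\ \tfrac12+\tfrac14\sin2\pi t\big)$$
and its height is $\frac34$. It starts with letter blocks $c_{u_1},\dots,c_{u_k}$ and blank labels. For $j=1,\dots,k$ it makes three moves:

- *write $j$*: label block $j\bmod2$ goes from blank to $c_{\mathrm{rk}_j(u)}$;
- *erase $j$*: the other label block goes to blank;
- *switch $j$*: letter block $j$ goes from $c_{u_j}$ to $c_{v_j}$.

A *final* move makes label block $k\bmod 2$ blank. Each move lasts $1/(3k+1)$. It follows a straight segment with interpolation weight $3s^2-2s^3$, where $s\in[0,1]$ is the elapsed fraction of the move. The moving block is therefore at rest at both ends.

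**The lead-in.** There is one more piece, for $t\in[-\frac14,0]$. It has the same clock, height $\frac34-8t^2$, letters $\mathbf 1$ and blank labels. We call its starting point $o$. The distance from $o$ increases along the lead-in.

Let $P(w)$ be the point with clock time $0$, height $\frac34$, letters $w$ and blank labels. Exactly one piece ends at each $P(w)$. Exactly one begins there, unless $w=u^*$. The union $\Gamma\subset[\frac14,\frac34]^n$ of the pieces thus consists of an arc from $o$ to $p^*=P(u^*)$, together with closed curves. Time is read modulo $1$.

The velocity $\dot p$ is continuous along $\Gamma$, and the acceleration is bounded on each move and on the lead-in. Hence there is a constant $\Lambda\ge1$, independent of $r$ and $\ell$, such that:

- $\|\dot p\|\ge1/\Lambda$ and $\|\dot p\|_\infty\le\Lambda$;
- $\dot p$ is $\Lambda$-Lipschitz in time;
- the times of any $p,p'\in\Gamma$ are within $\Lambda\|p-p'\|$ on the circle.

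The lower bound on the speed and the last property follow from the clock blocks.

**Lemma 4.** *Two different pieces are at distance at least $r$ at equal times, apart from the junctions at the points $P(w)$.*

*Proof.* During each move, the letter and label blocks that are not being moved determine $u$:

- In *write* $1$, the letters spell $u$.
- In *write* $j$ with $j\ge2$, the letters give the $(j-1)$-th pattern of the pair, and a label gives $\mathrm{rk}_{j-1}(u)$.
- In *erase* $j$ and *switch* $j$, the letters give the $j$-th pattern, and a label gives $\mathrm{rk}_j(u)$.
- In the final move, the letters spell $\sigma(u)$.

So two strands hold different codewords in some block.

The lead-in has times in $[\frac34,1]$, after *write* $1$ has ended. At such a time, a strand either has a nonblank label at rest or is in its final move with letters $\sigma(u)\ne\mathbf 1$. In both cases it differs from the lead-in by a codeword. ∎

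### C.3 From the Curve to a Map

Let $\rho>0$ be at most a sufficiently small constant, and set $r=20\Lambda^2\rho$. Write $\mathrm{dist}(z)$ for the distance from $z$ to $\Gamma$.

**Lemma 5.** *Suppose $\mathrm{dist}(z),\mathrm{dist}(z')\le4\rho$ and $\|z-z'\|\le\rho$. Any nearest points $p,p'\in\Gamma$ of $z,z'$ satisfy*
$$\|p-p'\|\le2\|z-z'\|,\qquad\|\dot p-\dot p'\|\le2\Lambda^2\|z-z'\| .$$
*In particular, the nearest point is unique.*

*Proof.* We have $\|p-p'\|\le9\rho$. By symmetry, assume that the time of $p'$ is later than that of $p$ by $s$, where $0\le s\le\Lambda\|p-p'\|<\frac14$.

The endpoints $p^*$ and $o$ have times $0$ and $\frac34$. So we can either move $p$ forward or move $p'$ backward along $\Gamma$ for time $s$. This gives two points with equal times, at distance at most $9\rho(1+\Lambda^2)<r$. By Lemma 4 they coincide. Thus $\Gamma$ leads from $p$ to $p'$ in time $s$.

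Because $p$ is nearest to $z$, we have $\langle z-p,s\dot p\rangle\le0$. Also $\|p'-p-s\dot p\|\le\Lambda s^2/2$. Hence
$$\langle z-p,p'-p\rangle\le2\rho\Lambda^3\|p-p'\|^2 .$$
The same bound holds for $\langle z'-p',p-p'\rangle$. Adding the two gives
$$(1-4\rho\Lambda^3)\|p-p'\|^2\le\langle z'-z,p'-p\rangle .$$
For $8\rho\Lambda^3\le1$ this proves the first inequality. The second follows from $\|\dot p-\dot p'\|\le\Lambda s$. ∎

Define $F(z)=z+\Delta(z)$ by the following table, where $p$ is the nearest point of $z$.

| Region | Condition | $\Delta(z)$ | Unit direction $\mathbf f(z)$ |
|---|---|---|---|
| I | $\mathrm{dist}(z)\le\rho$ | $\rho\,(p-z+\dot p/(4\Lambda))$ | $\tau=\dot p/\lVert\dot p\rVert$ |
| II | $\rho<\mathrm{dist}(z)\le2\rho$ | $p-z$ | $\nu=(p-z)/\lVert p-z\rVert$ |
| III | $2\rho<\mathrm{dist}(z)\le3\rho$ and $p\ne o$ | $\rho\,(p-z-\dot p/(4\Lambda))$ | $-\tau$ |
| IV | otherwise | $\rho\,(o-z)/\lVert o-z\rVert$ | $\psi=(o-z)/\lVert o-z\rVert$ |

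In each region, $F(z)$ is a convex combination of $z$ and a point of the cube, so $F$ maps the cube to itself. Moreover $\|\Delta\|\le2\rho$, and
$$\|\Delta(z)-\gamma(z)\mathbf f(z)\|\le3\rho^2\quad\text{for some scalar }\gamma(z)\ge\frac\rho{4\Lambda^2}. \tag{8}$$
The map $F$ is discontinuous, but away from $p^*$ its nearby displacements cannot cancel.

**Lemma 6.** *There are constants $\zeta,b_0\in(0,\frac12)$ with the following property. For every $\bar z\in[0,1]^n$ with $\|\bar z-p^*\|>4\rho$, there is a vector $\mathbf h$ with $\|\mathbf h\|\le2$ such that $\langle\mathbf h,\Delta(z)\rangle\ge b_0\rho$ for all $z\in[0,1]^n$ with $\|z-\bar z\|\le\zeta\rho$.*

*Proof.* Let $b_1=1/(32(k+5))$ and $\zeta=b_1/48$. Let $\mathcal B$ be the set of points of the cube within $\zeta\rho$ of $\bar z$.

Consider $\tau$ where $\mathrm{dist}\le3\rho$, $\nu$ where $\rho<\mathrm{dist}\le3\rho$, and $\psi$ where $\mathrm{dist}>2\rho$. Each varies by at most $12\zeta$ within $\mathcal B$. This follows from Lemma 5 and the inequality
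$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y\|}.$$
No point of $\mathcal B$ with $\mathrm{dist}\le3\rho$ has nearest point $p^*$. At such points, optimality of the nearest point gives $\langle\tau,\nu\rangle\ge0$, with equality unless $p=o$.

We claim that there are unit vectors $\mathbf f_1,\mathbf f_2$ with $1+\langle\mathbf f_1,\mathbf f_2\rangle\ge b_1$ such that every $\mathbf f(z)$, $z\in\mathcal B$, is within $12\zeta$ of one of them. If $\mathbf f$ agrees with a single one of the four fields on $\mathcal B$, take $\mathbf f_1=\mathbf f_2=\mathbf f(\bar z)$. Otherwise there are three cases.

1. If $\mathrm{dist}(\bar z)\le\frac32\rho$, only regions I and II meet $\mathcal B$. Take $\tau$ and $\nu$ at a point of $\mathcal B$ in region II. Their inner product is nonnegative.

2. If $\frac32\rho<\mathrm{dist}(\bar z)\le\frac52\rho$, only the fields $\nu$ and $-\tau$ occur. Indeed, a point of $\mathcal B$ in region IV has $p=o$, so that $\psi=\nu$ there. Take $\nu$ and $-\tau$ at a point of $\mathcal B$ in region III. They are orthogonal.

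3. If $\mathrm{dist}(\bar z)>\frac52\rho$, only regions III and IV meet $\mathcal B$. Take $-\tau$ and $\psi$ at a point $z\in\mathcal B$ in region III. If $p$ is on the lead-in, then $\langle\tau,z-o\rangle=\langle\tau,p-o\rangle\ge0$, so $\langle-\tau,\psi\rangle\ge0$. Otherwise $\tau$ vanishes on the height block. Since $\|z-o\|\le1$, the part of $\psi$ in that block has norm at least
$$\frac1{2\sqrt{k+5}}-3\rho\ge\frac1{4\sqrt{k+5}} .$$
Hence $|\langle\tau,\psi\rangle|\le\sqrt{1-2b_1}\le1-b_1$.

This proves the claim. Put $\mathbf h=\mathbf f_1+\mathbf f_2$. On $\mathcal B$ we have $\langle\mathbf h,\mathbf f(z)\rangle\ge b_1-24\zeta=b_1/2$. By (8),
$$\langle\mathbf h,\Delta(z)\rangle\ge\frac{b_1\rho}{8\Lambda^2}-6\rho^2\ge b_0\rho,$$
where $b_0=b_1/(16\Lambda^2)$ and $\rho\le b_0/6$. ∎

### C.4 Completing the Proof

Set $\rho=C'\varepsilon$, where the constant $C'$ satisfies $(\zeta C')^{-2}\le b_0/16$ and $b_0C'>4$. For good $\sigma$ use the map $F$ above, and for other $\sigma$ use any constant map. For a point $z$, let $w(z)\in\mathcal U$ be the word obtained by rounding each letter block to the nearest of $c_1,\dots,c_J$. The next two steps assume that $\sigma$ is good.

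**A small residual reveals $u^*$.** Suppose $\mathrm{Res}(\mu)\le\varepsilon^2$, and let $\bar z=\mathbb E_\mu z$. By (3), $\|\mathbb E_\mu\Delta\|\le\varepsilon$. By (3) and Markov's inequality, $\mu$ puts mass at most $b_0/16$ at distance more than $\zeta\rho$ from $\bar z$. If $\|\bar z-p^*\|>4\rho$, Lemma 6 gives
$$2\varepsilon\ge\langle\mathbf h,\mathbb E_\mu\Delta\rangle\ge b_0\rho\Big(1-\frac{b_0}{16}\Big)-4\rho\,\frac{b_0}{16}\ge\frac{b_0\rho}2>2\varepsilon,$$
a contradiction. So $\|\bar z-p^*\|\le4\rho<r/2$, and $w(\bar z)=u^*$.

**An evaluation costs $k$ lists.** The value $F(z)$ is determined by the part of $\Gamma$ within $3\rho$ of $z$ and its velocities. The lead-in is known in advance.

Suppose a move of the strand of $u$ comes within $3\rho<r/2$ of $z$. Then the letters that are not being moved agree with $w(z)$. So the list of the $j$-th pattern of $w(z)$ contains $(u,\sigma(u))$ and gives $\mathrm{rk}_j(u)$, where $j$ is the index of the move ($j=k$ for the final move). The only other rank that can occur in the move is $\mathrm{rk}_{j-1}(u)$, during *write* $j$ and *erase* $j$. All letters are then at rest, so the list of the $(j-1)$-th pattern of $w(z)$ gives that rank.

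From the $k$ lists of $w(z)$ we can therefore construct a subset of $\Gamma$ that includes every move coming within $3\rho$ of $z$. This determines $F(z)$.

**Counting.** By Lemma 3, an algorithm with at most $J^{k-1}/(200k)$ evaluations reaches residual at most $\varepsilon^2$ with probability at most $0.01+0.05$. We have $r=20\Lambda^2C'\varepsilon$. By (7), for a sufficiently large $C_k$,
$$\frac{J^{k-1}}{200k}\ge(C_k\varepsilon)^{-(k-1)\ell}.$$
The condition $\varepsilon\le1/C_k$ also makes $\rho$ and $r$ as small, and $J$ as large, as required above. ∎

## D Proof of Main Result

**Parameters.** Choose $k$ with $(k-1)/(k+5)\ge1-\theta/4$. Choose $K=A^m$ with $K^{\theta/4}\ge C_k$, and set $\varepsilon=1/K$. Let $n=(k+5)\ell$ be the largest multiple of $k+5$ with $K^n\le S_*^{1-\theta/4}$. If $C$ is large, then $\ell\ge1$, $nK\le W$ and $W\ge\bar S/4$.

Since $A^L=K^n\le A^{(1-\theta/4)H}$, we have $H'\ge\theta H/4$, which is at least $2$ for large $C$. Each stage of $M_F$ has at most $\max\{A^{L-1}+nK,\,4W\}\le S$ ground states. So $M_F$ has the required parameters.

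Because $\lambda H\le\frac13$, every factor $(1-\lambda)^j$ in (1) is at least $\frac23$. Hence
$$G\ge\frac23\Big[H'\eta_R+\frac{\bar S\eta_T}4\cdot\frac{H'^2}4\Big]\ge\frac{\theta^2}{192}\,g. \tag{9}$$
For large $C$, the number of evaluations allowed by Lemma 2 is
$$(K/C_k)^{(k-1)\ell}\ge(K^n)^{(1-\theta/4)^2}\ge S_*^{1-3\theta/4}K^{-(k+5)}\ge S_*^{1-\theta}.$$

Draw $F$ as in Lemma 2. An episode of $M_F$, including its ground states, can be simulated with at most one evaluation of $F$. The same is true of a simulator call. It suffices to prove both parts for random $F$, since averaging then gives a fixed instance.

**Part (a).** We can compute $\mu^\pi$ from the output $\pi$ without evaluating $F$. By Lemma 2, $\mathrm{Res}(\mu^\pi)>K^{-2}$ with probability at least $0.94$. Lemma 1 then gives $\mathrm{Gap}^-(d^\pi)\ge G/(32K^5)$.

**Part (b).** Given its random bits and the earlier episodes, the learner follows some policy $\pi_t$ in episode $t$. Let $\pi$ be the uniform mixture of $\pi_1,\dots,\pi_N$. As before, $\mathrm{Res}(\mu^\pi)>K^{-2}$ with probability at least $0.94$.

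There are at most $KH^2$ abstract lane states from stage $L+1$ on. For each, apply Azuma's inequality to the event of visiting it, and to the event of visiting it with bit $1$. With probability at least $0.99$, all the empirical frequencies are within
$$\xi=\sqrt{2\log(400KH^2)/N}$$
of their probabilities under $\pi$.

Each of these states has probability at least $\frac23\cdot\frac q{nK}\ge\frac1{3nK}$ under $\pi$. For large $C$ this exceeds $\xi$, so each is visited. In every such state of lane $(i,b)$, the empirical fraction of bit $1$ is then at least $\bar\alpha_{ib}-6nK\xi$. So every weighting consistent with $d_N$ is $6nK\xi$-faithful to $\pi$.

By Azuma's inequality again, with probability at least $0.99$ the average collected return is at most $V^\pi+H\sqrt{2\log(100)/N}$. On the intersection of the three events, (6) gives
$$\mathrm{Gap}^-(d_N)\ge\frac G{32K^5}-6nK\xi G-H\sqrt{\frac{2\log100}N}.$$
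Use $n\le H$, (9) and $N\ge CH^2(\log H+g^{-2})$. For large $C$, each subtracted term is at most $G/(128K^5)$. Hence $\mathrm{Gap}^-(d_N)\ge G/(64K^5)$ with probability at least $0.92$.

By (9), both parts hold with $c=\theta^2/(192\cdot64K^5)$. ∎

## E Multiplicative Weights From Abstracted Observations

A profile has at most $\Xi=2H\bar S^2A$ coordinates. We set
$$\beta=\frac\epsilon{2H^2\bar SA},\quad C_\Psi=\frac{3\bar SH^2}\beta,\quad\xi=\frac\epsilon{8C_\Psi},\quad I=\Big\lfloor\frac{2\log|\mathcal D|}{\xi^2}\Big\rfloor+1,\quad N_0=\Big\lceil\frac{\log(4\Xi I/\delta)}{2\xi^2}\Big\rceil .$$

### E.1 Supporting Lemmas

**Lemma 7.** *We have $\log|\mathcal D|\le HS_*(A\log(2S_*)+\log\bar S)$. There is a distribution $p^\circ$ on $\mathcal D$ with $f^\pi_{p^\circ}=f[d^\pi]$ for every Markov policy $\pi$.*

*Proof.* An element of $\mathcal D$ is specified by a successor and a reward for each pair, and an abstract state for each state. This gives the bound on $|\mathcal D|$.

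For each ground pair $(s,a)$ of $M$, independently draw a successor from $T(\cdot|s,a)$ and a Bernoulli reward with mean $R(s,a)$. No pair is used twice in an episode. So the average profile of a Markov policy in the resulting deterministic MDP equals its profile in $M$. At stage $h$ of the deterministic MDP, at most $\min\{S,A^{h-1}\}\le S_*$ states are reachable. After discarding the others, relabeling and padding, it is an element of $\mathcal D$. ∎

**Lemma 8.** *The function $\Psi$ has the following properties.*

*(i) $\mathrm{Gap}^+(d)\le\Psi(f[d])$.*

*(ii) $|\Psi(f)-\Psi(f')|\le C_\Psi\|f-f'\|_\infty$ for all profiles $f,f'$.*

*(iii) For every distribution $p$ on $\mathcal D$, some Markov policy $\pi$ has $\Psi(f_p^\pi)\le\epsilon/2$.*

*Proof.* By backward induction in (4), $0\le Q_f\le H-h+1$ at stage $h$.

(i) Let $f=f[d]$ and let $\omega$ be consistent with $d$. Then $Q_f(x,a)$ is a convex combination of
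$$\bar R_\omega(x,a)+\sum_{x'}\bar T_\omega(x'|x,a)U_f(x')$$
and its upper bound $H-h+1$. By induction, $U_f$ dominates the optimal value function of $\bar M_\omega$. Finally, $\sum f^R=\sum d(s,a)R(s,a)$.

(ii) Clear the denominators in (4) for $f$ and $f'$, and subtract. Suppressing the arguments $(x,a)$, we get
$$(f+\beta)(Q_f-Q_{f'})=f^R-f'^R+\sum_{x'}f(x')\,(U_f-U_{f'})(x')+\sum_{x'}(f-f')(x')\,\big(U_{f'}(x')-Q_{f'}\big).$$
Therefore
$$|Q_f-Q_{f'}|\le\max_{x'}|U_f(x')-U_{f'}(x')|+\frac{2\bar SH}\beta\|f-f'\|_\infty .$$
Summing over stages bounds the change in $U_f(x_1)$ by $2\bar SH^2\|f-f'\|_\infty/\beta$. The change in $\sum f^R$ is at most $H\bar SA\|f-f'\|_\infty$, and $A\le1/\beta$.

(iii) Map each Markov policy $\pi$ to the set of Markov policies supported on the maximizers of $Q_{f_p^\pi}(x,\cdot)$ at every $x$. The profile $f_p^\pi$ is polynomial in $\pi$, and $Q_f$ is continuous in $f$. Kakutani's theorem gives a fixed point $\pi$. Write $f=f_p^\pi$. Whenever $f(x,a)>0$, we have $Q_f(x,a)=U_f(x)$. Clearing denominators in (4) and summing over all pairs gives
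$$\sum_{x,a}f(x,a)U_f(x)-\sum_{x,a,x'}f(x,a,x')U_f(x')-\sum_{x,a}f^R(x,a)\le\beta H\cdot H\bar SA=\frac\epsilon2 .$$
The flow into each abstract state other than $x_1$ equals the flow out of it. The difference of the first two sums is thus $U_f(x_1)$, and the left side is $\Psi(f)$. ∎

### E.2 Proof of Theorem 3

Step 1 of Algorithm 1 is possible by Lemma 8(iii). By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $\|\hat f-f[d^\pi]\|_\infty\le\xi$ in each of the first $I$ rounds. Assume this event.

**Termination.** In a round with an update, $\varsigma(f^\pi_{p^\circ,j}-f^\pi_{p,j})>\xi$ by Lemma 7. Let $p'$ be the updated distribution. Hoeffding's lemma gives
$$\mathrm{KL}(p^\circ\|p')-\mathrm{KL}(p^\circ\|p)=-\varsigma\xi f^\pi_{p^\circ,j}+\log\sum_Dp(D)e^{\varsigma\xi f^\pi_{D,j}}\le-\xi^2+\frac{\xi^2}8 .$$
The divergence starts at no more than $\log|\mathcal D|$ and stays nonnegative. So the algorithm outputs a policy within $I$ rounds.

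**The output.** At termination, $\|f[d^\pi]-f_p^\pi\|_\infty\le3\xi$. By Lemma 8,
$$\mathrm{Gap}^+(d^\pi)\le\epsilon/2+3C_\Psi\xi\le\epsilon .$$

**The collected data.** Let $N\ge N_*=\lceil2IN_0/\xi\rceil$. The profile $f[d_N]$ is an average of one vector per episode, with coordinates in $[0,1]$. Episodes before the output make up a fraction at most $\xi/2$ of this average.

Given the history up to the output, the remaining vectors are independent with mean $f[d^\pi]$, and there are at least $4N_0$ of them. By Hoeffding's inequality, their average is within $\xi/2$ of $f[d^\pi]$ in every coordinate, except with probability $\delta/2$. Then $\|f[d_N]-f_p^\pi\|_\infty\le4\xi$, and Lemma 8 gives
$$\mathrm{Gap}^+(d_N)\le\epsilon/2+4C_\Psi\xi=\epsilon .$$

Finally, $1/\xi$ is polynomial in $\bar S,A,H,1/\epsilon$, and $\log S_*\le H\log A$. By Lemma 7, $N_*$ has the stated form. ∎
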